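# A Short Convergence Proof for Deep Restoration Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A restoration network can act as the prior in an imaging inverse problem through the Deep Restoration Priors (DRP) method of Hu, Delbracio, Milanfar, and Kamilov. Their main theorem gives an $O(1/t)$ stationarity rate when the network is a minimum mean-squared error estimator. We give a simpler proof. Subtracting the objective from the function minimized in one DRP step leaves a smooth convex function that is minimized at the previous iterate. The fixed-point characterization and the rate both follow in a few lines. The proof needs fewer hypotheses and gives a smaller constant. It also extends to rank-deficient degradations, such as downsampling, which the original rate theorem excludes.

## 1 Introduction

Recovering an image from incomplete or noisy measurements requires a prior, and pre-trained networks are a common source of one. Hu et al. (2023) introduced *Deep Restoration Priors (DRP)*, in which a network trained to undo one linear degradation regularizes a different inverse problem. For a *minimum mean-squared error (MMSE)* network, they proved that DRP drives subgradients of an explicit objective $f$ to zero, with mean square $O(1/t)$ over $t$ iterations.

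Their proof goes through the step length $\|x^k-x^{k-1}\|$. It rewrites the iteration as the minimization of a linearized model, bounds the decrease of $f$ from below using the step length, bounds a subgradient from above using the step length, and then eliminates the step length. The lower bound needs a strictly positive curvature margin. This requires an injective degradation and a strict step-size inequality.

We show that the model and both step-length estimates can be dropped. By definition, $x^k$ minimizes $f+\psi$ for a smooth function $\psi$ that can be read off from the algorithm. Tweedie's formula and convexity show that $x^{k-1}$ minimizes $\psi$ itself. Hence $w=-\nabla\psi(x^k)$ is a subgradient of $f$ at $x^k$, and if $\nabla^2\psi\preceq KI$, then

$$
f(x^{k-1})-f(x^k)\ \ge\ \psi(x^k)-\psi(x^{k-1})\ \ge\ \psi(x^k)-\psi(x^k+w/K)\ \ge\ \frac{\|w\|^2}{2K}.
$$

Summing over $k$ proves the theorem.

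The appendix gives complete proofs, which use only calculus and no result of Hu et al. (2023).

## 2 Background

**Inverse Problems.** An image $x\in\mathbb R^n$ is often estimated from data $y=Ax+e$ by minimizing $f=g+h$. The term $g$ penalizes disagreement with the data, for instance $g(x)=\frac12\|Ax-y\|^2$, and $h$ encodes the prior. All norms below are Euclidean.

**Denoisers as Priors.** Plug-and-play methods (Venkatakrishnan et al., 2013) and regularization by denoising (Romano et al., 2017) specify the prior through a denoiser. For MMSE denoisers, Tweedie's formula (Robbins, 1956; Miyasawa, 1961) and the work of Gribonval (2011) lead to explicit objectives and convergence guarantees (Xu et al., 2020; Pritchard and Parhi, 2026; Hurault, 2026). The form of Tweedie's formula used here is that of Hu et al. (2023), and we rederive it.

**Proofs of Stationarity.** The two step-length estimates in the original proof are the sufficient-decrease and relative-error conditions of Attouch et al. (2013). The recent short analysis of the difference-of-convex algorithm by Gratton and Toint (2026) uses the same pair. Tight rates for that algorithm, and through it for proximal gradient descent, have been obtained by performance estimation (Abbaszadehpeivasti et al., 2024; Rotaru et al., 2025).

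The argument closest to ours is that of Mairal (2013, Proposition 2.1). He proves asymptotic stationarity for majorization-minimization by taking a gradient step on the gap between a surrogate and the objective. We borrow this device, which also appears in Nesterov (2004, proof of Theorem 2.1.5). Applying Mairal's framework to DRP involves constructing a linearized surrogate, showing that it majorizes $f$, and identifying its minimizers with the DRP update. His conclusion is then stated for directional derivatives, which are assumed to exist.

Our function $\psi$ equals his gap up to an additive constant. Defining it by subtraction avoids the construction and the identification, and majorization becomes the fact that a critical point of a convex function is a minimizer. A related view of forward-backward splitting as alternating minimization is developed by Léger and Aubin-Frankowski (2023).

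**Our contribution.** (1) We derive both DRP theorems from one auxiliary function, with no linearized model and no estimate of the step length. (2) The same proof lowers the constant and admits the endpoint step-size. (3) Since it needs no curvature margin, it also gives a rate for arbitrary linear degradations, without a Lipschitz assumption, under an explicit step-size condition.

## 3 Deep Restoration Prior

Fix $H\in\mathbb R^{p\times n}$, $\sigma>0$, and a probability density $p_x$ on $\mathbb R^n$. The restoration task is to estimate $x\sim p_x$ from $s=Hx+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. Write $\phi_\sigma$ for the density of $\eta$. The density of $s$ and the MMSE restoration operator are

$$
p_s(s)=\int\phi_\sigma(s-Hv)\,p_x(v)\,dv,\qquad
\mathsf R(s)=\frac1{p_s(s)}\int v\,\phi_\sigma(s-Hv)\,p_x(v)\,dv. \tag{1}
$$

The method presupposes that $\mathsf R$ is defined. This is automatic if $H$ is injective or $p_x$ has a finite mean.

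Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite somewhere.

> **Algorithm 1: DRP (Hu et al., 2023).** Choose $\gamma,\tau>0$ and $x^0$ with $g(x^0)<\infty$. For $k=1,2,\dots$, compute
>
> $$z^k=x^{k-1}-\gamma\tau\big(x^{k-1}-\mathsf R(Hx^{k-1})\big), \tag{2}$$
>
> $$x^k\in\operatorname*{arg\,min}_{u\in\mathbb R^n}\Big\{g(u)+\frac1{2\gamma}\|H(u-z^k)\|^2\Big\}. \tag{3}$$

Step (3) is the scaled proximal operator of $g$. If it has several minimizers, any one may be chosen.

## 4 Convergence Analysis of DRP

The objective associated with DRP is

$$
f=g+h,\qquad h(x)=-\tau\sigma^2\log p_s(Hx). \tag{4}
$$

Every derivative of $\phi_\sigma$ is bounded, so $p_s$ can be differentiated under the integral any number of times. Since $0<p_s\le\phi_\sigma(0)$, the function $h$ is smooth and bounded below.

Because $f$ may be nonconvex, $\partial$ denotes the Fréchet subdifferential. That is, $w\in\partial f(x)$ means that $f(x)$ is finite and

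$$
f(u)\ge f(x)+w^{\mathsf T}(u-x)+o(\|u-x\|)\qquad\text{as }u\to x.
$$

The identity $\partial f=\partial g+\nabla h$ is immediate from this definition. For convex $g$, the set $\partial g$ is the usual convex subdifferential. Fréchet subgradients are also limiting subgradients, so the results hold under that convention as well (Rockafellar and Wets, 1998, Chapter 8).

**Assumption 1.** *The minimum in (3) is attained for every value of $z^k$.*

This says only that the algorithm can be run. It holds for every $H$ when $g$ is a least-squares term, since (3) is then a linear least-squares problem.

**Theorem 1.** *Under Assumption 1, every fixed point $x^*$ of DRP satisfies $0\in\partial g(x^*)+\nabla h(x^*)$.*

The rate needs two further conditions.

**Assumption 2.** *The function $g$ is bounded below.*

It follows that $f^*:=\inf f$ is finite.

**Assumption 3.** *The gradient $\nabla h$ is $L$-Lipschitz with $L>0$, and $\mu I\preceq H^{\mathsf T}H\preceq\lambda I$ with $\mu>0$.*

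These three assumptions are contained in Assumptions 2–4 of Hu et al. (2023). We do not use their additional hypotheses that $p_x$ is non-degenerate and that $g$ is subdifferentiable everywhere. The main theorem is the following.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\gamma=\mu/(\alpha L)$ with $\alpha\ge1$. There are subgradients $w^k\in\partial f(x^k)$ such that, for all $t\ge1$,*

$$
\min_{1\le k\le t}\|w^k\|^2\ \le\ \frac1t\sum_{k=1}^t\|w^k\|^2\ \le\ \frac{C\,(f(x^0)-f^*)}{t}, \tag{5}
$$

*where $C=2L(\alpha\lambda/\mu+1)$. In particular, $w^k\to0$.*

Hu et al. (2023, Theorem 2) prove (5) for $\alpha>1$ with the constant $2L(\alpha\lambda/\mu+1)^2/(\alpha-1)$. Ours is smaller by a factor exceeding $\lambda/\mu$ and stays bounded as $\alpha\downarrow1$. As in their statement, $g$ may be nonconvex and nonsmooth, and $\mathsf R$ may be expansive.

Assumption 3 fails for the bicubic downsampling used in their experiments, because $H^{\mathsf T}H$ is then singular. Our proof uses $\mu$ only to show that $\psi$ is convex, and convexity is automatic when $\gamma\tau\le1$.

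**Theorem 3.** *Let Assumptions 1 and 2 hold, let $H$ be arbitrary, and let $\gamma\tau\le1$. Then (5) holds for some $w^k\in\partial f(x^k)$ and a constant $C$ that may depend on $x^0$ but not on $t$.*

This extension is not needed for Theorems 1 and 2.

## 5 Conclusion

In one DRP step, the new iterate minimizes $f+\psi$ and the old iterate minimizes $\psi$. These two facts compare a subgradient directly with the decrease of the objective. They recover the guarantees of Hu et al. (2023) with a smaller constant and extend them to super-resolution priors.

## Limitations

Like the original analysis, ours concerns a fixed, exact MMSE operator and exact solutions of (3). It shows that subgradients vanish, and does not show that the iterates converge. The constant in Theorem 3 comes from compactness and is not explicit. The individual inequalities are classical, and the simplification lies in applying them to $\psi$.

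## A Theoretical Analysis of DRP

### A.1 Proof of Theorem 1

**Theorem.** *Under Assumption 1, every fixed point $x^*$ of DRP satisfies $0\in\partial g(x^*)+\nabla h(x^*)$.*

*Proof.* For any step from $x^{k-1}$ to $x^k$, define

$$
\psi_k(u)=\frac1{2\gamma}\|H(u-z^k)\|^2-h(u),\qquad w^k=-\nabla\psi_k(x^k).
$$

The function minimized in (3) is $f+\psi_k$. Hence $f(x^k)$ is finite and

$$
f(u)-f(x^k)\ \ge\ \psi_k(x^k)-\psi_k(u)\qquad\text{for all }u. \tag{6}
$$

The right side is $(w^k)^{\mathsf T}(u-x^k)+o(\|u-x^k\|)$, so $w^k\in\partial f(x^k)$.

Differentiating $p_s$ in (1) gives Tweedie's formula, $\sigma^2\nabla p_s(s)=(H\mathsf R(s)-s)\,p_s(s)$. By (4) and then (2),

$$
\nabla h(x^{k-1})=\tau H^{\mathsf T}H\big(x^{k-1}-\mathsf R(Hx^{k-1})\big)=\frac1\gamma H^{\mathsf T}H(x^{k-1}-z^k),
$$

which says that

$$
\nabla\psi_k(x^{k-1})=0. \tag{7}
$$

If $x^{k-1}=x^k=x^*$, then $0=w^k\in\partial f(x^*)=\partial g(x^*)+\nabla h(x^*)$. ∎

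### A.2 Proof of Theorem 2

**Theorem.** *Under Assumptions 1–3, with $\gamma=\mu/(\alpha L)$ and $\alpha\ge1$, the bound (5) holds with $C=2L(\alpha\lambda/\mu+1)$, and $w^k\to0$.*

*Proof.* Take $\psi_k$ and $w^k\in\partial f(x^k)$ as above, and put $K=\lambda/\gamma+L=C/2$. Since $-LI\preceq\nabla^2h\preceq LI$ and $\mu/\gamma\ge L$,

$$
0\ \preceq\ \nabla^2\psi_k=\frac1\gamma H^{\mathsf T}H-\nabla^2h\ \preceq\ KI.
$$

Thus $\psi_k$ is convex, and by (7) it is minimized at $x^{k-1}$. Using (6), then this minimality, then Taylor's theorem at $x^k$, we get

$$
\begin{aligned}
f(x^{k-1})-f(x^k)\ &\ge\ \psi_k(x^k)-\psi_k(x^{k-1})\\
&\ge\ \psi_k(x^k)-\psi_k(x^k+w^k/K)\\
&\ge\ \frac{\|w^k\|^2}{K}-\frac K2\,\frac{\|w^k\|^2}{K^2}\ =\ \frac{\|w^k\|^2}{2K}.
\end{aligned} \tag{8}
$$

Summing gives $\sum_{k=1}^t\|w^k\|^2\le2K(f(x^0)-f^*)$ for every $t$, which proves both claims. ∎

### A.3 Proof of Theorem 3

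**Theorem.** *Under Assumptions 1 and 2, with $H$ arbitrary and $\gamma\tau\le1$, the bound (5) holds with a constant independent of $t$.*

*Proof.* Relations (6) and (7) used only Assumption 1. To obtain (8), it therefore suffices to show that each $\psi_k$ is convex and to find one $K$ such that $\nabla^2\psi_k\preceq KI$ on every segment $[x^k,x^k+w^k/K]$.

Differentiating $p_s$ a second time gives the classical identity

$$
\sigma^4\nabla^2\log p_s(s)=\Sigma(s)-\sigma^2I,\qquad \Sigma(s):=\operatorname{Cov}[Hx\mid s]\succeq0.
$$

Consequently,

$$
\nabla^2\psi_k(u)=\Big(\frac1\gamma-\tau\Big)H^{\mathsf T}H+\frac{\tau}{\sigma^2}H^{\mathsf T}\Sigma(Hu)H\ \succeq\ 0. \tag{9}
$$

So $\psi_k$ is convex and is minimized at $x^{k-1}$. By (6), $f(x^k)\le f(x^{k-1})$.

It follows that $h(x^k)\le f(x^0)-\inf g$, so $p_s(Hx^k)$ is bounded away from zero. By dominated convergence, $p_s(s)\to0$ as $\|s\|\to\infty$. The sequence $Hx^k$ is therefore bounded. By (7),

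$$
w^k=\nabla\psi_k(x^{k-1})-\nabla\psi_k(x^k)=\frac1\gamma H^{\mathsf T}(Hx^{k-1}-Hx^k)+\nabla h(x^k)-\nabla h(x^{k-1}).
$$

Since $\nabla h(u)$ is a continuous function of $Hu$, the sequence $w^k$ is bounded too. Choose $r$ with $\|Hx^k\|+\|Hw^k\|\le r$ for all $k\ge1$.

The matrix (9) is a continuous function of $Hu$ and does not depend on $k$. Hence there is $K\ge1$ such that $\nabla^2\psi_k(u)\preceq KI$ whenever $\|Hu\|\le r$. This region contains every segment $[x^k,x^k+w^k/K]$. Thus (8) holds for all $k$, and summing gives (5) with $C=2K$. ∎
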